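\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Lee--Yang theorem for the distribution of the maximal eigenvalue of a Gaussian unitary random matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability $P_N(t)$ that all eigenvalues of an $N\times N$ matrix from the Gaussian Unitary Ensemble lie below $t$ is a partition function, with a third order phase transition at $t=2\sqrt N$. It is also an entire function of $t$, and we ask where it vanishes. We prove that, for every $N\ge1$, all zeros of $P_N(\sqrt N z)$ are simple and lie in one explicit curvilinear triangle, with vertices $2$, $i\sqrt{12}$ and $\infty$, or in its mirror image. We label the zeros by two integers and derive quantization conditions, with an explicit logarithmic error, that hold for every zero and every $N$. As $N\to\infty$ the zeros fill both triangles with a positive density, which we compute. The region is therefore optimal. The proof attaches a Riemann surface to the orthogonal polynomial that degenerates at a zero, and compares it with the large $N$ spectral curve by a length--area inequality.
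\end{abstract}

\section{Introduction}

Yang and Lee~\cite{YL} explained how a partition function that is analytic for every finite system can produce a phase transition: its complex zeros approach the real axis as the system grows. For the Ising ferromagnet they found much more, namely a fixed set, the unit circle, which contains the zeros for every size. Such exact statements are rare. In this paper we prove one for the third order transition at the edge of the spectrum of a Gaussian random matrix.

Let $X$ be an $N\times N$ Hermitian matrix with density proportional to $e^{-\frac12{\rm Tr}X^2}$ (the GUE). The distribution function of its maximal eigenvalue is
\begin{equation}\label{PN}
P_N(t)={\rm Prob}(\lambda_{\max}\le t)\propto\int_{(-\infty,t]^N}\prod_{j<k}(\lambda_j-\lambda_k)^2\prod_j e^{-\lambda_j^2/2}\,d\lambda_j ,
\end{equation}
the partition function of a Coulomb gas confined by a wall at $t$. We begin with what is known about it.

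\vspace{0.2cm}
\noindent{\bf Real wall:} Put $t=\sqrt Nz$. For $z<2$ the wall compresses the gas, and
\begin{equation}\label{left}
\lim_{N\to\infty}\frac{\ln P_N(\sqrt Nz)}{N^2}=-\int_z^2\frac{(1-r^2)^2}{r}\,dz,\qquad r=\frac{z+\sqrt{z^2+12}}6 .
\end{equation}
This is the formula of Dean and Majumdar~\cite{DM}; see \cite{BG} for a rigorous treatment of hard walls. For $z>2$ the limit is $0$, and $1-P_N$ decays like $\exp(-N\int_2^z\sqrt{z^2-4}\,dz)$ to leading exponential order~\cite{BDG,MV}. The third derivative of the limit jumps at $z=2$. Near this point $P_N(2\sqrt N+sN^{-1/6})$ tends to the Tracy--Widom distribution $F_2(s)$~\cite{TW1}.

Nadal and Majumdar~\cite{NM} described the two sides as the strong and weak coupling phases of a transition like that of two-dimensional Yang--Mills theory. They obtained $F_2$ from the recursion coefficients of the polynomials orthogonal on $(-\infty,t]$. Their description suggests our question: where are the Lee--Yang zeros of this transition? These zeros are exactly the poles of the recursion coefficient $R_N=N+(\ln P_N)''$, which is governed by the Painlev\'e IV equation~\cite{TW2}.

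\vspace{0.2cm}
\noindent{\bf Complex zeros:} We know of results only for $N=1$ and $N=\infty$. The function $P_1$ is a complementary error function, whose zeros are classical~\cite{FCC}. The zeros of $F_2$ are the poles of the Hastings--McLeod solution of Painlev\'e II. Huang, Xu and Zhang~\cite{HXZ} proved that they lie in the sectors $\pi/3<|\arg s|<2\pi/3$.

Zeros that fill two-dimensional regions have been studied for other determinants. Examples are the unitary one-plaquette model~\cite{KR}, the Yablonskii--Vorob'ev polynomials~\cite{BM,BB}, the cubic matrix model~\cite{BBDY} and the generalised Hermite polynomials~\cite{MR1,MR2}. The last case, treated by Masoero and Roffelsen, also belongs to Painlev\'e IV and is the closest to ours. In these works the relation between the zeros and the limiting region is asymptotic, for large degree. Our main statement holds in every degree and up to the boundary.

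\vspace{0.2cm}
\noindent{\bf Results:} Let $\mathcal Q$ be the open first quadrant. For $z\in\mathcal Q$ put $w=\sqrt{z^2+12}$ and
\begin{gather}
A_1(z)=\int_2^z\sqrt{z^2-4}\,dz,\nonumber\\
A_2(z)=\int_{i\sqrt{12}}^z\sqrt{\frac{w(2z+w)}3}\,dz,\qquad
A_3(z)=\int_2^z\sqrt{\frac{w(2z-w)}3}\,dz,\label{actions}
\end{gather}
where every square root has positive imaginary part. Define
\begin{equation}\label{T}
T=\{z\in\mathcal Q:\ \Re A_1(z)<0,\ \ \Re A_2(z)>0,\ \ \Im A_3(z)>0\},
\end{equation}
and let $T^*$ be its mirror image in the real axis. We shall see that $T$ is a curvilinear triangle with vertices $2$, $i\sqrt{12}$ and $e^{i\pi/4}\infty$. We prove the following four statements.

\vspace{0.2cm}
\noindent{\bf (I)} {\em For every $N\ge1$, all zeros of $z\mapsto P_N(\sqrt Nz)$ are simple and lie in $T\cup T^*$.}

\vspace{0.2cm}
\noindent{\bf (II)} {\em There is a homeomorphism $(\ell_2,\ell_3)$ from the closure of $T$ onto $[0,2\pi]\times[0,\infty)$, given by complete elliptic integrals and independent of $N$, with the following property. For every $N\geq1$, the zeros in $T$ are in bijection with the pairs of integers $0\le n_2\le N-1$, $n_3\ge0$, and the zero $z$ with label $(n_2,n_3)$ satisfies}
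\begin{equation}\label{quant}
\big|N\ell_m(z)-(2n_m+1)\pi\big|\le6+5\ln\big(2+\tfrac12N\ell_m(z)\big),\qquad m=2,3 .
\end{equation}

\noindent{\bf (III)} {\em As $N\to\infty$, the counting measure of the zeros in $T$, divided by $N^2$, converges vaguely to the measure on $T$ with density}
\begin{equation}\label{density}
\rho(z)=\left(2\int_{\mathbb C}\frac{d^2y}{|y|\,\big|y((y-z)^2-4)+c(z)\big|}\right)^{-1}>0 .
\end{equation}
{\em Here $c(z)$ is the unique number $c$ for which $y^2((y-z)^2-4)+cy$ has simple roots and all periods of $\sqrt{(y-z)^2-4+c/y}\;dy$ are imaginary.}

\vspace{0.2cm}
\noindent{\bf (IV)} {\em The complement of the closure of $T\cup T^*$ has two components. The function $N^{-2}\ln P_N(\sqrt Nz)$ converges locally uniformly to $0$ in the right one, and to the analytic continuation of \eqref{left} in the left one.}

\vspace{0.2cm}
By (III), no open piece of $T$ can be removed in (I). Since $T\subset\mathcal Q$, no $P_N$ vanishes in the half-plane $\Re t\le0$. The sides of $T$ leave $z=2$ at the angles $\pi/3$ and $2\pi/3$, so (I) is a finite $N$ counterpart of the theorem of \cite{HXZ}.

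The proof combines two existing ideas. The first is to describe special points in a parameter plane by Nevanlinna's Riemann surfaces~\cite{Nev}, as was done in \cite{EG,MR1}. The second comes from Teichm\"uller theory. Tanigawa~\cite{Tan} and Dumas~\cite{Dum} showed that certain natural maps of a compact surface with a projective structure minimize energy up to a constant that depends only on the topology. We prove an estimate of this kind on the plane, where the energies are infinite, and with a constant small enough to locate every zero.

Section~\ref{s2} fixes the notation. In Section~\ref{s3} we classify the zeros by means of orthogonal polynomials. Section~\ref{s4} describes the large $N$ spectral curve for complex $z$, and Section~\ref{s5} compares the two pictures at finite $N$. In Section~\ref{s6} we identify the triangle and complete the proofs of (I)--(IV).

\section{Notations and scaling}\label{s2}

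We measure positions from the wall, $x=t-\lambda$. Then \eqref{PN} becomes $P_N(t)={\rm const}\cdot e^{-Nt^2/2}D_N(t)$, where
\begin{equation}
D_N(t)=\det\left[\int_0^\infty x^{j+k}e^{-V(x)}dx\right]_{0\le j,k<N},\qquad V(x)=\frac{x^2}2-tx .
\end{equation}
This defines $P_N$ for all complex $t$. Its zeros come in conjugate pairs. The scaled variables are
\begin{equation}\label{scaling}
t=\sqrt N\,z,\qquad x=\sqrt N\,y,\qquad y=\xi^2 .
\end{equation}
For $j\in\mathbb Z$, {\em direction $j$} means $|x|\to\infty$ with $\arg x\to j\pi/2$. In the $\xi$-plane there are eight directions, and $j$ is read modulo $8$.

The integrands in \eqref{actions} are holomorphic in $\mathcal Q$. Indeed $w\in\mathcal Q$, and $\Im(2z-w)>0$ because $w-z=12/(w+z)$. Hence $A_1',A_2'\in\mathcal Q$ and $0<\arg A_3'<3\pi/4$. In particular,
\begin{equation}\label{mono}
\Re A_1,\ \Re A_2,\ \Im A_3\ \text{ increase strictly along horizontal lines in }\mathcal Q,
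\end{equation}
and $\Re A_2$ decreases along vertical lines.

\section{Orthogonal polynomials at a zero}\label{s3}

In this section we attach three integers to each zero of $D_N$ and show that they classify the zeros.

\subsection{A function without critical points}

Let $D_N(t)=0$. Then there is a monic polynomial $p$ of degree at most $N-1$ with
\begin{equation}\label{orth}
\int_0^\infty x^np(x)e^{-V(x)}dx=0,\qquad 0\le n\le N-1 .
\end{equation}
For $0<\arg x<2\pi$ define
\begin{equation}
C(x)=\frac1{2\pi i}\int_0^\infty\frac{p(s)e^{-V(s)}}{s-x}\,ds,\qquad f=\frac{e^VC}p .
\end{equation}
The jump of $C$ across the positive axis is $pe^{-V}$. So $f$ continues to a meromorphic function of $\ln x$, with
\begin{equation}\label{monodromy}
f(e^{2\pi i}x)=f(x)-1 .
\end{equation}
By \eqref{orth}, $C=\kappa x^{-N-1}+O(x^{-N-2})$ at infinity, where $-2\pi i\kappa=\int_0^\infty x^Npe^{-V}dx$. Rotating the ray of integration shows that this holds uniformly for $-\pi/8\le\arg x\le2\pi+\pi/8$.

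We now use a standard Wronskian argument (compare \cite{BCG}). The function
\[
xp^2e^{-V}f'=x\,(pC'-p'C+V'pC)
\]
is single-valued, holomorphic for $x\ne0$, bounded near $0$, and $O(x^{\deg p+1-N})$ at infinity. By \eqref{monodromy} it is not identically zero. Therefore $\deg p=N-1$, $\kappa\ne0$, and
\begin{equation}\label{fprime}
f'(x)=\frac{\kappa\,e^{V(x)}}{x\,p(x)^2} .
\end{equation}
Letting $x\to0$ gives $p(0)^2=-2\pi i\kappa\ne0$. Comparing pole orders in \eqref{fprime} shows that the roots of $p$ are simple. Thus $f$ is locally injective, it has $N-1$ poles on each sheet, and $\Im f\to-\infty$ as $x\to0$. At infinity,
\begin{equation}\label{asym}
\Psi:=\ln f=V(x)-2N\ln x+\ln\kappa+O(1/x),\qquad -\tfrac\pi8\le\arg x\le2\pi+\tfrac\pi8 .
\end{equation}
The limit $a_j$ of $f$ in direction $j$ is therefore
\begin{equation}\label{values}
a_j=\infty\ \ (j\text{ even}),\qquad a_1=a_3=0,\qquad a_{j+4}=a_j-1 .
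\end{equation}

Every nonzero solution of \eqref{orth} of degree less than $N$ has degree exactly $N-1$, so the Hankel matrix has corank one. Hence $D_N'(t)$ is a nonzero multiple of $\int_0^\infty xp^2e^{-V}dx=-2\pi i\kappa$. All zeros of $P_N$ are thus simple.

\subsection{Three quantum numbers}

Consider the set $\mathcal L=\{x\neq0:f(x)\in\mathbb R\cup\{\infty\}\}$. It is well defined by \eqref{monodromy}. It is a locally finite union of disjoint smooth curves and it avoids a neighbourhood of $0$.

Far out in each quadrant, slightly enlarged, $\Psi\sim x^2/2$ is a conformal coordinate, and $\mathcal L$ consists there of the lines $\Im\Psi\in\pi\mathbb Z$. So $\mathcal L$ contains four infinite families of nested arcs, each joining two consecutive directions. It has only finitely many other components. Each of these is a closed curve or an arc whose two ends go to infinity in integer directions.

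We call {\em cells} the components of the complement of $\mathcal L$, lifted to the $\ln x$-plane. Each cell is mapped conformally by $f$ onto the upper or the lower half-plane. To see this, continue a branch of $f^{-1}$ along a segment in such a half-plane. The point $x$ cannot approach $0$, where $\Im f\to-\infty$. It cannot escape to infinity either, because there $|dx|\le|d\Psi|\le|df|/|\Im f|$. So $f$ is a covering of the half-plane, and hence a bijection.

The sides of a cell are thus mapped onto disjoint open arcs of the circle $\mathbb R\cup\{\infty\}$. No side covers the whole circle, or all of it but one point. Otherwise the two adjacent cells would give a univalent branch of $f^{-1}$ on the sphere minus a point, and $f$ would be a M\"obius function of $\ln x$. This excludes closed curves in $\mathcal L$, including those around $0$, by \eqref{monodromy}. It follows that every cell is a polygon whose vertices are directions $j$ with {\em distinct} values $a_j$. In counterclockwise order these values increase cyclically if the image is the upper half-plane, and decrease otherwise.

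One cell contains all points with $|x|$ small. We call it {\em central}. Its set of vertices is invariant under $j\to j+4$, so by \eqref{values} it is $3+4\mathbb Z$ or $1+4\mathbb Z$. Conjugating $t$ exchanges the two cases. We call the zero {\em positive} in the first case, and from now on we consider positive zeros only.

In the $x$-plane the central cell is bounded by one arc, from direction $-1$ to direction $3$. The rest of the plane is a pentagon, with
\[
\text{vertices }\ -1,\ 0,\ 1,\ 2,\ 3\qquad\text{and values }\ 1,\ \infty,\ 0,\ \infty,\ 0 .
\]
Only three values occur, so all cells in the pentagon are bigons or triangles. The diagonals $(0,2)$ and $(1,3)$ are forbidden. The only triangulation that avoids them uses $(-1,1)$ and $(-1,2)$.

The triangles $(-1,0,1)$ and $(-1,2,3)$ are mapped to the upper half-plane. The triangle $(-1,1,2)$ and the central cell are mapped to the lower one. Since the half-plane changes across each arc, there are integers $n_1,n_2,n_3\ge0$ such that direction $-1$ is joined
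\begin{equation}\label{numbers}
\text{to $3$ by $2n_1+1$ arcs,}\quad\text{to $1$ by $2n_2+1$ arcs,}\quad\text{to $2$ by $2n_3+1$ arcs.}
\end{equation}
The arcs of the first two groups are mapped alternately onto the interval $(0,1)$ and onto the complementary arc through $\infty$, beginning and ending with $(0,1)$. No other arc contains a pole. Counting the poles gives
\begin{equation}\label{sum}
n_1+n_2=N-1 .
\end{equation}

\subsection{Collars}

We next cut each cell into one piece for each side. Let $\gamma$ be a side joining directions $j,k\in\{-1,\dots,3\}$. Let $W$ be the M\"obius map that permutes $0,1,\infty$ and has $W(a_j)=0$, $W(a_k)=\infty$. On the cell put $\sigma=\ln|W(f)|$, and let $\tau\in[0,\pi]$ be the angle between $W(f)$ and the ray $W(f(\gamma))$. Up to orientation, $(\sigma,\tau)$ are conformal coordinates. The {\em collar} of $\gamma$ in the cell is
\begin{equation}\label{collar}
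K=\Big\{0\le\tau\le\frac\pi2+\arcsin b\Big\},\qquad b=\varepsilon e^{-|\sigma|},
\end{equation}
where $\varepsilon=0$ in a bigon, $\varepsilon=\frac12$ in a triangle and $\varepsilon=1$ in the central cell. We say that $K$ runs from $j$ to $k$. Its half $\sigma<0$ points to $j$, and its half $\sigma>0$ points to $k$.

A bigon is simply cut along its middle line. In the other two cases $W(f(\gamma))$ is the negative axis, and \eqref{collar} reads $\Re W\le\varepsilon$, $\Re W^{-1}\le\varepsilon$. So a triangle is cut along its three axes of symmetry, from the centre $W=e^{\pm i\pi/3}$ to the vertices. In the central cell the collar is the period strip $0\le\Re f\le1$.

The collars therefore tile the $x$-plane. Nine of them have $\varepsilon=\frac12$, one has $\varepsilon=1$, and all others have $\varepsilon=0$. By reflection symmetry, the function $h=|\sigma|$ and the direction pointed to agree on the common boundary of two collars.

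\subsection{Every triple occurs exactly once}\label{s34}

Suppose that two positive zeros have the same triple $(n_1,n_2,n_3)$. Matching their cells through $f$ gives a conformal automorphism of the $x$-plane which fixes $0$ and preserves $df$ and the directions. By \eqref{fprime} it is the identity, and the two zeros coincide.

Conversely, take any triple satisfying \eqref{sum} and glue half-planes in the pattern just described. The central cell, taken modulo $f\to f-1$, is a punctured disc, and we fill in its puncture. We obtain a Riemann surface homeomorphic to the plane. On it $df$ has no zeros, one simple pole and $N-1$ double poles.

Straighten each collar to a strip of width $\pi/2$, linearly in $\tau$. This changes only ten collars, and it is bi-Lipschitz on their parts $|\sigma|\ge1$. Outside a compact set, the straightened half-collars that point to one direction form a half-plane. The four half-planes are glued cyclically along boundary rays. So the end of the surface is quasiconformally equivalent to the end of a flat cone of angle $4\pi$.

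The surface is therefore conformally $\mathbb C$, with a coordinate $x$ vanishing at the simple pole. Quasiconformal maps are H\"older continuous at a puncture, so $h=O(|x|^M)$ for some $M$. Near infinity $|\Im f|=O(e^h)$, and the same type of bound follows for $f'$. Hence \eqref{fprime} holds with $\deg p=N-1$ and with some polynomial $V$. The degree of $V$ is the number of logarithmic tracts in which $f$ has a finite limit, which is two. We scale $x$ so that $V=x^2/2-tx$ and direction $0$ is the positive axis.

Since $a_1=a_3=0$, integrating \eqref{fprime} from directions $1$ and $3$ gives \eqref{asym}. Then $pe^{-V}f$ has jump $pe^{-V}$ on the positive axis, is $O(\ln x)$ at $0$, and is $O(x^{-N-1})$ at infinity. So it equals $C$, and \eqref{orth} holds. The positive zeros of $P_N$ are thus in bijection with the triples satisfying \eqref{sum}.

\section{The spectral curve for a complex wall}\label{s4}

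Nothing in this section depends on $N$. For $z,c\in\mathbb C$ let
\begin{equation}
q(\xi)=4\big[\xi^2((\xi^2-z)^2-4)+c\big],\qquad Y^2=y\big[y((y-z)^2-4)+c\big],
\end{equation}
so that $\sqrt q\,d\xi=Y\,dy/y$. We call $c$ {\em admissible} for $z$ if $\Re\int\sqrt q\,d\xi=0$ along every path that begins and ends at zeros of $q$. This is a Boutroux condition~\cite{Ber}, and the geometry it produces is a half-plane structure in the sense of Gupta and Wolf~\cite{GW}. We show that each $z$ has exactly one admissible $c$.

\subsection{Eight half-planes}

Let $c$ be admissible and let $\xi_0$ be a zero of $q$. Then $u(\xi)=|\Re\int_{\xi_0}^\xi\sqrt q\,d\xi|$ is single-valued, and it vanishes at all zeros of $q$. At infinity,
\begin{equation}\label{uasym}
u=\big|\Re(\tfrac12\xi^4-z\xi^2)-4\ln|\xi|+{\rm const}+o(1)\big| .
\end{equation}
We give the plane the complete flat metric $|q|^{1/2}|d\xi|$. In this metric $|\nabla u|=1$ almost everywhere.

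By completeness, the universal cover of a component of $\{u>0\}$ is mapped isometrically onto a half-plane by $u+is$, where $s$ is the harmonic conjugate of $u$. The component cannot be a half-cylinder, by \eqref{uasym}. So it is a half-plane, and it contains exactly one of the eight directions. We denote these half-planes by $H_0,\dots,H_7$. We put $u_j=u$ on $H_j$ and $u_j=0$ elsewhere.

The set $\{u=0\}$ is a planar tree with eight infinite rays. A zero of $q$ of order $n$ is a vertex of valence $n+2$. The finite edges correspond to non-crossing diagonals of an octagon. For a diagonal $jk$, let $L_{jk}$ be the length of $\partial H_j\cap\partial H_k$; this set is an edge, a point or empty. Since $q$ is even, $L_{jk}=L_{j+4,k+4}$.

To prove uniqueness, let $\tilde u$ come from another admissible value for the same $z$, and put $d=\sum_j|u_j-\tilde u_j|$. On $H_j$ we have $d=|u_j+\sum_{k\ne j}\tilde u_k-\tilde u_j|$. The function inside the modulus is subharmonic, and it is harmonic where it is negative. The same holds with $u$ and $\tilde u$ exchanged. So $d$ is subharmonic where it is positive, and hence everywhere. By \eqref{uasym} it is bounded, and therefore constant. Far out in $H_0$ this makes $u-\tilde u$ constant, so $q=\tilde q$.

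\subsection{Degenerate curves}

Let $z\in\mathcal Q$. The elliptic curve degenerates for three values of $c$, and each time it acquires a single node. One value is $c=0$. The other two, $c=c_\pm(z)$, are given by
\[
Y^2=y(y-y_1)(y-y_2)^2,\qquad y_1=4r,\quad y_2=r-\frac1r,\quad r=\frac{z\pm w}6 .
\]
Let $J$ be the integral of $Y\,dy/y$ from a nonzero simple root to the node. Then
\begin{equation}\label{J}
|\Re J|=|\Re A_1|,\ \ |\Re A_2|,\ \ |\Im A_3|\qquad\text{for}\quad c=0,\ \ c_-,\ \ c_+\ \text{ respectively}.
\end{equation}
The first case is immediate. For $c=c_\pm(z)$, differentiation at fixed $y$ gives $\partial_z(Y/y)=-\partial_y\sqrt{y(y-y_1)}$. Hence
\[
(dJ/dz)^2=y_2(y_2-y_1)=\mp\tfrac13w(2z\mp w).
\]
It remains to check the constants of integration. For $c_+$ and $z=2$ we have $y_1=4$ and $y_2=0$, so $J$ is imaginary. For $c_-$ and $z=i\sqrt{12}$ we have $y_1=y_2$. This proves \eqref{J}.

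\subsection{Existence and continuity}

On a nondegenerate curve choose a symplectic basis of cycles $\alpha,\beta$. Write $Z=\oint Y\,dy/y$ and $\omega=\oint dy/Y=2\partial_cZ$, and put
\[
\Theta(c)=\omega_\beta\Re Z_\alpha-\omega_\alpha\Re Z_\beta .
\]
The residues of $Y\,dy/y$ are real, so $\Theta$ does not depend on the choice of cycles. Since $\omega_\alpha/\omega_\beta$ is not real, $\Theta=0$ exactly when all periods $Z$ are imaginary, that is, when $c$ is admissible.

Suppose that $z\in\mathcal Q$ and that none of the three quantities in \eqref{J} vanishes. Let $c$ tend to a degenerate value $c_*$, and take for $\alpha$ the vanishing cycle. Then $Z_\alpha=O(c-c_*)$ and $\omega_\beta=O(\ln|c-c_*|)$, while $\omega_\alpha$ has a nonzero limit and $\Re Z_\beta\to\pm2\Re J$. So $\Theta$ extends continuously to $c_*$, with a nonzero value.

For large $c$ we rescale $y$ by $c^{1/3}$. This gives $Z\sim\frac34c^{2/3}\omega^0$ and $\omega\sim c^{-1/3}\omega^0$, where $\omega^0$ denotes the periods for the curve $Y^2=y^4+y$. Thus
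\[
\Theta(c)\sim{\rm const}\cdot\bar c\,|c|^{-2/3},\qquad{\rm const}\ne0,
\]
locally uniformly in $z$. The winding number of $\Theta$ on a large circle is $-1$, so $\Theta$ has a zero, and this zero is admissible.

The same estimate shows that admissible values are locally bounded in $z$. Admissibility is preserved under limits, and under the symmetries $(z,c)\to(\bar z,\bar c)$ and $(z,c)\to(-z,-c)$. So every $z\in\mathbb C$ has an admissible value $c(z)$. By uniqueness, $c(z)$ is continuous.

The lengths $L_{jk}(z)$ are continuous too. Indeed $u$ depends continuously on $z$, and so does each $u_j$, because a point of $H_j$ is joined to direction $j$ by a path on which $u>0$. Away from the zeros of $q$ the tree is a regular level curve and moves continuously. Its length near a zero of $q$ is uniformly small, since length on the tree is the measure $\frac12\Delta u$, which is weakly continuous in $z$ and has no atoms. Outside a large disc the tree consists only of the eight rays.

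In the $\xi$-plane, the arcs \eqref{numbers} correspond to the five diagonals
\begin{equation}\label{five}
37,\qquad 17\text{ and }35,\qquad 27\text{ and }36,
\end{equation}
which triangulate the octagon. We set
\begin{equation}
\ell_1=\tfrac12L_{37},\quad\ell_2=L_{17},\quad\ell_3=L_{27},\qquad T_0=\{z:\ \ell_1,\ell_2,\ell_3>0\}.
\end{equation}
We shall prove that the positive zeros lie in the open set $T_0$, and then that $T_0=T$.

\section{Comparison at finite $N$: a length--area inequality}\label{s5}

Fix $N$ and a positive zero $t=\sqrt Nz$. We work in the $\xi$-plane, where each collar has two copies. {\em In this section $u$, the flat metric and all lengths are multiplied by $N$.} All area integrals below are conformally invariant.

Let $h_k$ equal $h$ on the half-collars pointing to direction $k$, and $0$ elsewhere. These functions are continuous and have locally finite Dirichlet integral. Moreover,
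\begin{equation}\label{bounded}
\sup|h_k-u_k|<\infty\qquad\text{for all }k .
\end{equation}
Indeed, \eqref{asym} and \eqref{uasym} give $u=|\Re\Psi|+O(1)$ near infinity. In the far bigons of the four infinite families, $h=|\Re\Psi|$ exactly. At the ends of the finitely many other collars, $h=|\Re\Psi|+O(1)$. In both cases, a point where $|\Re\Psi|$ is large gets the same direction from $h$ as from $u$, namely that of the sector containing it.

\subsection{A flow along the collars}

On the collar \eqref{collar} define
\[
\theta=\frac\pi2\min\Big(1,\frac{\tau}{\pi/2+b}\Big),\qquad v=(\partial_\tau\theta,\,-\partial_\sigma\theta),
\]
where $v$ transforms like a gradient. The field $v$ is divergence free and tangent to the boundary of the collar. It carries the flux $\pi/2$, and it vanishes near $\xi=0$. So if $G$ is locally Lipschitz on the support of $v$ and constant near each end of $K$, then
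\begin{equation}\label{flux}
\int_Kv\cdot\nabla G=\frac\pi2\,\big[G\big]_{\sigma=-\infty}^{\sigma=+\infty} .
\end{equation}

In a bigon $v=\nabla\sigma$. In general, we integrate first over $\tau$ and then use $|d\sigma|=db/b$ to get
\[
\int_K|\nabla\sigma-v|^2=2\int_0^\varepsilon\left[\Big(1+\frac{\pi^2}{12}\Big)\frac{b^2}{\pi/2+b}+\arcsin b-b\right]\frac{db}b .
\]
Since $\arcsin b-b\le(\frac\pi2-1)b^3$, this is at most $1.17\,\varepsilon^2+0.39\,\varepsilon^3$. There are $18$ collars with $\varepsilon=\frac12$ and two with $\varepsilon=1$. Therefore
\begin{equation}\label{delta}
\delta:=\sum_K\int_K|\nabla\sigma-v|^2<9.3 ,
\end{equation}
for every $N$ and every zero.

\subsection{The inequality}

On a collar running from $j$ to $k$ we have $\sigma=h_k-h_j$. On such a collar put
\[
U=u_k-u_j,\qquad \mathcal E=|\nabla u|^2+|v|^2-2v\cdot\nabla U\ \ge0 .
\]
We claim that
\begin{equation}\label{energy}
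\int_{\mathbb C}\mathcal E\le\delta .
\end{equation}

Let $\hat h_l=h_l-\sum_{k\ne l}h_k$. Put $g=\hat h_l-u_l$ on $H_l$, and $G=\sigma-U$ on each collar. Both functions are bounded, by \eqref{bounded}. Let $\chi\geq0$ be Lipschitz with compact support. Integrating along the lines $s={\rm const}$ in each half-plane gives
\[
\sum_l\int_{H_l}\nabla u\cdot\nabla(\chi^2g)=-\sum_l\int_{\partial H_l}\chi^2\hat h_l\,ds\ \ge0 .
\]
The sign holds because each edge borders two half-planes $H_l$ and $H_{l'}$, and $\hat h_l+\hat h_{l'}\le0$. Also $\int_Kv\cdot\nabla(\chi^2G)=0$ for every collar, by \eqref{flux}. Subtracting, we find
\begin{equation}\label{step}
0\le\int\chi^2\,(2\nabla u\cdot\nabla g-2v\cdot\nabla G)+4\int\chi\nabla\chi\cdot(g\nabla u-Gv).
\end{equation}

Since $|\nabla\hat h_l|=|\nabla\sigma|$, we have $2\nabla u\cdot\nabla g\le|\nabla\sigma|^2-|\nabla u|^2$. So the first bracket in \eqref{step} is at most $|\nabla\sigma-v|^2-\mathcal E$.

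For the second bracket, consider a collar from $j$ to $k$. On its part in $H_j\cup H_k$ we have $g\nabla u-Gv=G(\nabla U-v)$ and $\mathcal E=|\nabla U-v|^2$. On the remaining part $\mathcal E=|\nabla u|^2+|v|^2$. In both cases $|g\nabla u-Gv|\le M\sqrt{\mathcal E}$, with $M$ independent of the collar. Thus
\[
\int\chi^2\mathcal E\le\delta+4M\Big(\int\chi^2\mathcal E\Big)^{1/2}\Big(\int|\nabla\chi|^2\Big)^{1/2}.
\]
Take $\chi=1$ for $|\xi|\le R$, $\chi=0$ for $|\xi|\ge R^2$, and $\chi$ linear in $\ln|\xi|$ in between. Then $\int|\nabla\chi|^2\to0$ as $R\to\infty$, and \eqref{energy} follows.

We use \eqref{energy} in the following form, with gradients and areas measured in the flat metric. Let $\mu\ge0$ be a bounded function, equal to $1$ outside a compact set. Suppose that for each collar $K$ we have a Lipschitz function $B$ on the plane, with $|\nabla B|\le\mu$, such that $B-U$ is constant near each end of $K$. We call $e_K=[B-U]_{\sigma=-\infty}^{\sigma=+\infty}$ the {\em gain}, and we assume that only finitely many gains are nonzero. On $K$,
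\[
2v\cdot\nabla(B-U)\le\mu^2+|v|^2-2v\cdot\nabla U=\mathcal E+\mu^2-1 .
\]
Summing over the collars and using \eqref{flux} and \eqref{energy}, we obtain
\begin{equation}\label{LA}
\pi\sum_Ke_K\le\delta+\int(\mu^2-1).
\end{equation}

\subsection{No edge can collapse}\label{s53}

Let $jk$ be one of the diagonals \eqref{five}, and suppose that $L_{jk}=0$. In the tree, the lines $\partial H_j$ and $\partial H_k$ are then joined by a unique shortest path, possibly a single point. Let $o_j$ and $o_k$ be its endpoints. Define
\[
B=u+\min(1,\dist(\cdot,o_k))\ \text{ on }\overline{H_k},\qquad
B=-u-\min(1,\dist(\cdot,o_j))\ \text{ on }\overline{H_j},
\]
and put $B=0$ on the connecting path. Extend $B$ as a constant along each remaining branch of the tree. In the six other half-planes, let $B$ be independent of $u$.

The function $B$ is continuous, and $|\nabla B|\le1$ outside the two unit half-discs around $o_j$ and $o_k$. In these half-discs $|\nabla B|^2=2+2\cos\vartheta$, where $\vartheta\in(-\frac\pi2,\frac\pi2)$ is the polar angle. So each of them contributes $2+\pi/2$ to $\int(|\nabla B|^2-1)_+$.

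We use $\pm B(\xi)$ for the collars joining $j$ and $k$, and $\pm B(-\xi)$ for those joining $j+4$ and $k+4$, with the sign fixed by the orientation of the collar. By \eqref{numbers} there are at least two such arcs in the $\xi$-plane, also when $jk=37$. So there are at least four such collars, and each has gain $2$. For all other collars we take $B=U$.

With $\mu=\max(1,|\nabla B|(\xi),|\nabla B|(-\xi))$, the inequality \eqref{LA} gives
\[
8\pi\le\delta+4\Big(2+\frac\pi2\Big),\qquad\text{that is,}\qquad\delta\ge6\pi-8>10.8 .
\]
This contradicts \eqref{delta}. Hence {\em every positive zero has $z\in T_0$}.

\subsection{Quantization conditions}\label{s54}

Now let $jk=17$ and $m=2$, or $jk=27$ and $m=3$. The edge $E=\partial H_j\cap\partial H_k$ has length $L=N\ell_m$. Put $\nu=(2n_m+1)\pi$, so that $2\nu/\pi$ collars join $j$ and $k$. We orient towards $k$ all collars that have an end there.

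For an interval $I\subset\partial H_k$ let $d_I(s)=\dist(s,\mathbb R\setminus I)$, and define on $\overline{H_k}$
\[
\psi(u,s)=\min\Big(1,\frac{(d_I(s)-u)_+}{1+u}\Big).
\]
This function has compact support and decreases in $u$. Its gradient vanishes unless $u<d_I(s)<1+2u$. For given $u$ this is a set of $s$ of measure at most $2(1+u)$, and there $|\nabla\psi|^2\le5/(1+u)^2$. Therefore
\begin{equation}\label{cost}
\int_{H_k}\big(|\nabla(u\mp\psi)|^2-1\big)\le\pm2\int\psi(0,s)\,ds+10\ln\big(1+\tfrac12|I|\big).
\end{equation}
In both applications below, $\mu=1$ outside $H_k$.

First let $I$ be $E$ prolonged by $1$ at each end, and let $\mu=|\nabla(u-\psi)|\ge1$ on $H_k$. For the collars from $j$ to $k$ take $B=u+1-\psi$ on $H_k$ and $B=-u$ on $H_j$. These agree on $E$, and we extend $B$ as in Section~\ref{s53}. The gain is $1$. For the other collars take $B=U$. Then \eqref{LA} and \eqref{cost} give
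\[
2\nu\le\delta+2(L+1)+10\ln(2+L/2).
\]

Next let $I=E$, and let $\mu=|\nabla(u+\psi)|$ on $H_k$. Let $\psi_0$ be the function on $H_j$ that is independent of $u$, equals $\psi$ on $E$, and vanishes on the rest of $\partial H_j$. For a collar from $l$ to $k$ take $B=u+\psi$ on $H_k$, and continue as follows.
\begin{itemize}
\item If $l\ne j$, take $B=\psi_0$ on $H_j$, $B=-u$ on $H_l$ and $B=0$ elsewhere. The gain is $0$.
\item If $l=j$, take $B=\min(\psi_0,1-u)$ on $H_j$ and $B=0$ elsewhere. The gain is $-1$.
\end{itemize}
For collars with no end at $k$ take $B=U$, which vanishes on $H_k$. Since $\int\psi(0,s)\,ds\ge L-1$, we get
\[
-2\nu\le\delta-2(L-1)+10\ln(1+L/2).
\]
The last two inequalities, together with \eqref{delta}, prove \eqref{quant}.

\section{The triangle and the density of zeros}\label{s6}

\subsection{Identification of the triangle}

Let $T_1\supset T_0$ be the closed set of those $z$ for which $L_{jk}=0$ for all diagonals other than \eqref{five}. For such $z$, the function $\sum_j(-1)^ju_j$ is harmonic except on the edges $37$, $17$ and $35$. There its Laplacian is $-2$ times length. By \eqref{uasym} its flux at infinity is $-8\pi$, so $\ell_1+\ell_2=2\pi$. We thus have a continuous map
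\[
\ell=(\ell_2,\ell_3):\ T_1\to\Pi=[0,2\pi]\times[0,\infty).
\]

This map is injective. The lengths determine how the eight half-planes are glued, so they determine $q\,d\xi^2$ up to an affine map that preserves the directions. Since $q=4\xi^6+O(\xi^4)$, that map is the identity.

It is also proper. If $z\to\infty$, the largest modulus $R$ of a zero of $q$ tends to infinity. Rescaling $\xi$ by $R$ shows that the flat distance between that zero and its negative is at least a constant times $R^4$. This distance is bounded by the total length of the finite edges.

The set $T_0$ is not empty, by Sections~\ref{s34} and~\ref{s53}. Its image is open by invariance of domain, and it is closed in the interior of $\Pi$ by properness. So it is the whole interior, and $\ell$ is a homeomorphism of $T_1$ onto $\Pi$. Hence $T_0$ is a topological triangle with one vertex at infinity. We denote by $\gamma_m$ its open side $\ell_m=0$.

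We next find the quadrant that contains $T_0$. If $z$ is real, uniqueness of $c(z)$ makes the tree symmetric under $j\to-j$. In $T_1$ this forces $\ell_1=\ell_3=0$. If $z$ is imaginary, the tree is symmetric under $j\to2-j$, which forces $\ell_2=\ell_3=0$. So $T_1$ without its two corners lies in one open quadrant.

On $\gamma_1$ the half-planes $H_2,H_3,H_6,H_7$ meet at one vertex. By symmetry this vertex is $\xi=0$, so $c=0$. In the variable $y-z$, the set $u=0$ then consists of $[-2,2]$ and four curves, one in each open quadrant. The point $y=0$ lies on the curve between directions $2$ and $3$. So $-z$ is in the third quadrant, and our quadrant is $\mathcal Q$.

At the corner $\ell_1=\ell_3=0$ the polynomial $q$ has a zero of order four, so $z=2$. At the corner $\ell_2=\ell_3=0$ it has triple zeros, so $z=i\sqrt{12}$. On $\gamma_2$ and $\gamma_3$ it has two double zeros. So $c=c_+$ throughout or $c=c_-$ throughout, on each of these two sides. On all three sides admissibility gives $\Re J=0$, and we apply \eqref{J} and \eqref{mono}.
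\begin{itemize}
\item On $\gamma_1$ we have $\Re A_1=0$.
\item By monotonicity, $\Re A_2>0$ when $\Re z>0$ and $0\le\Im z\le\sqrt{12}$. Since $\gamma_3$ ends at $z=2$, it must satisfy $\Im A_3=0$.
\item Consequently $\Im A_3$ vanishes at $i\sqrt{12}$. It also vanishes on the imaginary axis above this point, where $A_3'$ is imaginary. So $\Im A_3>0$ in $\mathcal Q$ for $\Im z\ge\sqrt{12}$, and $\gamma_3$ is the whole zero set of $\Im A_3$ in $\mathcal Q$. Therefore $\gamma_2$ satisfies $\Re A_2=0$.
\end{itemize}
As $A_1,A_2\sim z^2/2$, the sides $\gamma_1$ and $\gamma_2$ go to infinity with $\arg z\to\pi/4$. Thus $\gamma_1$ and $\gamma_3\cup\{i\sqrt{12}\}\cup\gamma_2$ each meet every horizontal line of the upper half-plane exactly once, and the second curve lies to the left. The region between them is $T_0$. By \eqref{mono} and the signs just found, it is also the set \eqref{T}.

So $T_0=T$. The positive zeros lie in $T$, and the other zeros are their conjugates. With Sections~\ref{s3} and~\ref{s54}, this proves (I) and (II).

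\subsection{Density of zeros}

On bounded parts of $\Pi$, \eqref{quant} places the images of the zeros under $\ell$ within $O(N^{-1}\ln N)$ of the corresponding points of a square grid of mesh $2\pi/N$. It also shows that $\ell_3$ stays bounded exactly when $n_3/N$ does. The counting measure divided by $N^2$ therefore converges vaguely to the pull-back of $d\ell_2\,d\ell_3/4\pi^2$. It remains to compute a Jacobian.

For $z\in T$ the elliptic curve is nondegenerate, and $c(z)$ is smooth by the implicit function theorem. The edges $17$ and $27$ share a vertex, so the cycles around their images in the $y$-plane form a basis. We orient them so that $Z_m=2i\ell_m$ for $m=2,3$. Differentiating,
\[
2i\,d\ell_m=\tfrac12\omega_m\,dc-\eta_m\,dz,\qquad \omega_m=\oint\frac{dy}Y,\quad \eta_m=\oint\frac{y(y-z)\,dy}{Y}.
\]
At the two points at infinity these two differentials behave as $\pm y^{-2}dy$ and $\pm(1+O(y^{-2}))\,dy$. Riemann's bilinear relation then gives $\omega_2\eta_3-\omega_3\eta_2=\pm4\pi i$. Eliminating $dc$, we find
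\[
dz=\pm\frac{\omega_3\,d\ell_2-\omega_2\,d\ell_3}{2\pi},\qquad\text{and so}\qquad
\frac{d\ell_2\,d\ell_3}{4\pi^2}=\frac{d^2z}{|\Im(\bar\omega_2\omega_3)|}.
\]
The denominator is the area of the period parallelogram, which equals $2\int d^2y/|Y|^2$. This is \eqref{density}, and (III) is proved.

\subsection{The two phases}

The closures of $T$ and $T^*$ meet only at $z=2$, and both reach infinity. Their complement therefore consists of two simply connected domains, containing $(-\infty,2)$ and $(2,\infty)$. By (I), the function $N^{-2}\ln P_N(\sqrt Nz)$ has a holomorphic branch in each of them that is real on the real axis.

Putting $\lambda_j=t-x_j$ in \eqref{PN} and taking absolute values gives
\[
|P_N(t)|\le e^{N(\Im t)^2/2}\,P_N(\Re t).
\]
So the real parts of these branches are at most $(\Im z)^2/2$. They converge on the real axis, to \eqref{left} for $z<2$ and to $0$ for $z>2$. The theorems of Montel and Vitali now give (IV).

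\section{Conclusion}

We have located the Lee--Yang zeros of the third order transition of the maximal eigenvalue of the GUE. For every $N$ they lie in two fixed triangles which touch the real axis at the critical point, and for large $N$ they fill these triangles. The strong and weak coupling phases thus extend to complex domains that contain no zero at any finite size. The reason the bound holds for all $N$ is that the Riemann surface of a zero differs from a flat one in only four cells, whatever $N$ is. These cells cost less energy than the collapse of a single edge.

We do not expect the logarithmic error in \eqref{quant} to be optimal. It is too large to resolve the local arrangement of the zeros, which by analogy with \cite{MR2} should be a lattice. The method also relies on the Hankel determinant, and it says nothing about the orthogonal and symplectic ensembles. It would be interesting to know whether they, or the Yang--Mills partition function on the sphere, obey a similar theorem.

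\end{document}
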